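# Codon optimization by linear programming: when are the motif constraints integral?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Codon Optimization; Motif Engineering; Integer Linear Programming; Integral Polytopes; Perfect Graphs

**Abstract.** Arbib, Pınar, Rossi and Tessitore model codon optimization with desired and undesired motifs as a 0-1 linear program. They show that certain blocks of its matrix, each belonging to one motif, are totally unimodular once the motif variables are fixed. We determine exactly when their lifted formulation defines an integral polytope, for any protein and any number of motifs, with the motif variables free or fixed. Constraints on the motif variables alone, such as bounds on the number of occurrences, are left out. The criterion involves only pairs of overlapping motif placements. If all motifs are desired, adding clique inequalities always gives the convex hull, and with undesired motifs we determine exactly when it does. Finally, a single undesired motif of 13 bases can force exponentially large coefficients in every integer description of the convex hull in the original variables.

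## 1. Introduction

A protein can be encoded by many DNA sequences, because most amino acids have several codons. Codon optimization seeks an encoding suited to a host organism. *Motif engineering* adds the requirement that some strings of bases appear in the encoding and others do not (Condon and Thachuk, 2012). Integer programming is attractive for this task because further design requirements can be added as constraints (Arbib et al., 2020; Şen et al., 2020).

The model of Arbib et al. (2020) has one variable for each codon choice and one for each possible placement of a motif. To explain its good performance, those authors prove two total unimodularity results, both with the motif variables fixed. Their Theorem 4.1 concerns the assignment equations and the implications of one desired motif. Their Theorem 4.2 concerns the cover inequalities of one undesired motif, which the proof takes at one starting position. They also show that total unimodularity can fail when the cover inequalities are combined with the assignment equations or with other motifs, and they lift the cover inequalities in their Theorem 4.7. This leaves open when the assembled system is integral.

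In this paper we answer that question. We take the assignment equations, the implications and the lifted cover inequalities of all motifs at all positions, and omit the constraints that involve motif variables alone. We prove that this system is integral if and only if no two placements form a *critical pair* (Theorem 4.5). A pair is recognized as critical by counting the codons on which its members disagree. The criterion covers instances whose matrix is not totally unimodular.

We also strengthen the model by clique inequalities. These give the convex hull for every set of desired motifs when there are no undesired ones (Theorem 4.2). In general they give it exactly when no critical pair contains an undesired placement. Outside this case, no family of inequalities with small coefficients can always suffice (Theorem 7.1).

Several lines of earlier work are related. Motifs can be tracked by the automaton of Aho and Corasick (1975), as is done for sequence design by Zhou et al. (2013) and by Lin and Yu (2026). Automata yield polynomial algorithms and compact flow formulations with additional variables (Fiorini and Pashkovich, 2015); see also Del Pia and Khajavirad (2024) for β-acyclic signed hypergraphs. Those results do not tell when the formulation in the original variables is exact, which is our subject.

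For products of uncomplemented binary variables, integrality of the standard linearization was characterized by Del Pia and Khajavirad (2018) and by Buchheim et al. (2019), the latter also for prescribed signs in the objective. This corresponds to placements that never disagree. For systems of binary clauses, Hooker (1996) and Guenin (1998) reduce integrality to that of 0-1 covering problems. Their theory can be used to obtain our sufficiency statement in a special case: two codons per amino acid, forbidden motifs only, and no two placements that disagree on exactly one codon. We allow arbitrary codon sets and both kinds of motifs, and we argue by exchanging parts of two encodings.

Perfect conflict graphs were used to obtain exact relaxations by Jebara (2009). Our graph is of the kind built from gapless fragments in haplotype assembly (Lancia et al., 2001). The idea of discarding nested fragments and then applying Dilworth's theorem, used in Lemma 4.1, appears in Eriksson et al. (2008).

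Section 2 introduces placements and their overlaps. Section 3 recalls the formulation and defines critical pairs. Section 4 proves the characterization, Section 5 gives consequences and examples, and Section 6 concludes. The bound on coefficients is proved in the Appendix, Section 7.

## 2. Basics of motif placement

### 2.1. Encodings and placements

Let the target protein have $n$ amino acids, and let $C_k$ be the nonempty set of codons of the $k$-th one. An *encoding* is an element $\sigma=(\sigma_1,\dots,\sigma_n)$ of $C_1\times\dots\times C_n$, also read as a string of $3n$ bases. Position $k$ is *free* if $|C_k|\ge2$. The actual genetic code is used only in the examples and the Appendix.

A *placement* $o$ is a motif written on a specified interval of bases. Let $C_k^o$ be the set of codons in $C_k$ that agree with $o$ on the bases of the $k$-th triplet covered by $o$. In particular, $C_k^o=C_k$ if $o$ does not meet that triplet. We consider only placements that are *compatible* with the protein, meaning that every $C_k^o$ is nonempty.

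An encoding $\sigma$ *contains* $o$ if $\sigma_k\in C_k^o$ for all $k$. We then write $\chi_o(\sigma)=1$, and otherwise $\chi_o(\sigma)=0$. The *support* of $o$ is

$$S(o)=\{k: C_k^o\ne C_k\}.$$

It consists of free positions.

### 2.2. Overlapping placements

Two placements $o,o'$ *clash* at $k$ if $C_k^o\cap C_k^{o'}=\emptyset$. Such a position belongs to both supports. Put

$$s(o,o')=|S(o)\cap S(o')|,\qquad h(o,o')=|\{k: o\text{ and }o'\text{ clash at }k\}|.$$

For $1\le p<n$, define

$$L_p(o)=\prod_{k\le p}C_k^o,\qquad R_p(o)=\prod_{k>p}C_k^o.$$

We say that $o$ *crosses* $p$ if $S(o)$ has an element at most $p$ and an element greater than $p$. Two sets are *nested* if one contains the other.

**Lemma 2.1.** *Let $o,o'$ be placements.*

(i) *$S(o)$ is an interval in the ordered set of free positions.*

(ii) *If both placements cross $p$, then $s(o,o')\ge2$. Moreover, $L_p(o)$ and $L_p(o')$ are nested or disjoint, and so are $R_p(o)$ and $R_p(o')$.*

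(iii) *If $s(o,o')\ge2$ and the placements do not clash at $k\in S(o)\cap S(o')$, then some codon of $C_k$ belongs to neither $C_k^o$ nor $C_k^{o'}$.*

**Proof.** (i) If $k$ lies strictly between two elements of $S(o)$, then $o$ covers the whole $k$-th triplet. Hence $|C_k^o|=1$, and $k\in S(o)$ if $k$ is free.

(ii) By (i), both supports contain the last free position at most $p$ and the first free position greater than $p$. Both placements cover bases $3p$ and $3p+1$. Thus each of $L_p(o)$ and $L_p(o')$ consists of the strings in $C_1\times\dots\times C_p$ that end with a given word. If some string ends with both words, then one word is a suffix of the other, and the sets are nested. The argument for $R_p$ is the same, with prefixes.

(iii) Let $k'\neq k$ be another common element of the supports. If $k'>k$, each of $C_k^o$ and $C_k^{o'}$ consists of the codons of $C_k$ that end with a given word. If $k'<k$, each consists of those that begin with a given word. The two sets intersect, so they are nested as in (ii). The larger one is a proper subset of $C_k$. □

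## 3. 0-1 linear programming formulation

Let $\mathcal D$ and $\mathcal U$ be disjoint sets of *desired* and *undesired* placements. Usually they consist of all compatible placements of two lists of motifs, but we allow arbitrary sets. One motif may be a substring of another.

There is a codon variable $x_k^c$ for each $k$ and $c\in C_k$, and a motif variable $y_o$ for each $o\in\mathcal D\cup\mathcal U$. Write $x_k(A)=\sum_{c\in A}x_k^c$ and

$$\delta_o(x)=\sum_{k=1}^n\bigl(1-x_k(C_k^o)\bigr).$$

Let $x(\sigma)$ be the 0-1 vector of an encoding $\sigma$. Then $\delta_o(\sigma):=\delta_o(x(\sigma))$ counts the positions $k$ with $\sigma_k\notin C_k^o$. The constraints are

$$x_k(C_k)=1\qquad k=1,\dots,n \tag{1}$$

$$y_a\le x_k(C_k^a)\qquad a\in\mathcal D;\ k=1,\dots,n \tag{2}$$

$$y_b+\delta_b(x)\ge1\qquad b\in\mathcal U \tag{3}$$

$$x\ge0,\qquad 0\le y\le1. \tag{4}$$

Constraints (1), (2) and (3) are the assignment equations, implications and lifted cover inequalities numbered (3), (6) and (10) in Arbib et al. (2020). Their remaining constraints, numbered (4), (5) and (7), involve only $y$ and are not included here.

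Let $P$ be the polytope (1)–(4), and let $X$ be the set of its 0-1 points. These are the 0-1 vectors $(x(\sigma),y)$ with

$$y_a\le\chi_a(\sigma)\quad(a\in\mathcal D),\qquad y_b\ge\chi_b(\sigma)\quad(b\in\mathcal U).$$

For a fixed 0-1 vector $\bar y$, put $P(\bar y)=\{x:(x,\bar y)\in P\}$. A polytope is *integral* if it has no fractional vertex.

**Definition 3.1.** Two distinct placements $o,o'\in\mathcal D\cup\mathcal U$ form a *critical pair* if $s=s(o,o')\ge2$ and $h=h(o,o')$ satisfies the condition in Table 1. □

**Table 1.** Critical pairs among placements with $s\ge2$.

| Type | Placements | Critical when |
|---|---|---|
| DD | both desired | $0<h<s$ |
| UU | both undesired | $h=1$ |
| DU | one desired, one undesired | $h\ne1$ |

**Example 3.1.** Take the protein (*Lysine*, *Lysine*), so that $C_1=C_2=\{\mathrm{AAA},\mathrm{AAG}\}$. Place the motifs AAAA and AAAG at base 3. Both require AAA as the first codon, and they clash at the second. Thus $s=2$ and $h=1$. The pair is critical if both placements are desired or both are undesired, and is not critical otherwise. □

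## 4. Polyhedral features of the model

### 4.1. Desired motifs

Regard each pair $(k,c)$ with $c\in C_k$ as the placement of the word $c$ on the $k$-th triplet. The *conflict graph* $G$ has one node for each such pair and one for each element of $\mathcal D$. Two nodes are adjacent if they write different letters on some base.

Let $z_v$ be the variable of node $v$. The *clique inequalities*

$$\sum_{v\in Q}z_v\le1\qquad Q\text{ a clique of }G \tag{5}$$

are valid for $X$. Let $P^*$ be the polytope (1)–(5), so that $\operatorname{conv}X\subseteq P^*\subseteq P$.

A graph is *perfect* if every induced subgraph has chromatic number equal to its clique number $\omega$. We use two classical results.

- A finite partially ordered set can be partitioned into as many chains as its largest antichain has elements (Dilworth, 1950).
- In a perfect graph, nonnegativity and the clique inequalities describe the convex hull of the incidence vectors of stable sets (Chvátal, 1975).

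**Lemma 4.1.** *The conflict graph is perfect.*

**Proof.** We colour each induced subgraph $H$ with $\omega(H)$ colours, by induction on its number of nodes. Let $I(v)$ be the interval of bases covered by $v$.

Suppose that $H$ has distinct nonadjacent nodes $u,v$ with $I(u)\subseteq I(v)$. Then every neighbour of $u$ is a neighbour of $v$. Colour $H-u$ by induction, and give $u$ the colour of $v$.

Otherwise, of any two distinct nonadjacent nodes, one both starts and ends strictly before the other. Denote this relation by $\prec$. If $u\prec v\prec w$, then $I(u)\cap I(w)\subseteq I(v)$. On this intersection both $u$ and $w$ agree with $v$, so $u\prec w$. Hence $\prec$ is a strict partial order. Its chains are the stable sets of $H$ and its antichains are the cliques, so Dilworth's theorem gives the colouring. □

**Theorem 4.2.** *If $\mathcal U=\emptyset$, then for every protein and every $\mathcal D$, the polytope $\operatorname{conv}X$ is described by (1), (5) and nonnegativity.*

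**Proof.** By Lemma 4.1, nonnegativity and (5) describe the stable set polytope of $G$. The codons at each position form a clique, so (1) defines a face of that polytope. The vertices of this face are the stable sets with one codon at every position. Such a set consists of an encoding and some of the desired placements it contains. These are exactly the points of $X$. □

A maximum weight clique of a perfect graph can be found in polynomial time (Grötschel et al., 1981). Inequalities (5) can therefore be separated in polynomial time.

### 4.2. Undesired motifs

The next lemma removes an occurrence of a placement from a pair of encodings without changing the codons that the pair uses. Its effect on other placements depends on their number of clashes with the removed one.

**Lemma 4.3.** *Let $b$ be a placement, and let $\sigma,\sigma'$ be encodings with $\delta_b(\sigma)=0$ and $\delta_b(\sigma')\ge2$. There are encodings $\tau,\tau'$ with*

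$$x(\tau)+x(\tau')=x(\sigma)+x(\sigma')$$

*such that the numbers $\Delta_o=\chi_o(\tau)+\chi_o(\tau')-\chi_o(\sigma)-\chi_o(\sigma')$ satisfy $\Delta_b=-1$ and, for every placement $o$:*

(i) *$\Delta_o=0$ if $s(o,b)\le1$;*

(ii) *$\Delta_o\le0$ if $h(o,b)=0$;*

(iii) *$\Delta_o\ge0$ if $h(o,b)=1$.*

**Proof.** Choose $p<q$ with $\sigma'_p\notin C_p^b$ and $\sigma'_q\notin C_q^b$. Then $b$ crosses $p$. Cut the encodings after position $p$, writing $\sigma=(\lambda,\rho)$ and $\sigma'=(\lambda',\rho')$, and put

$$\tau=(\lambda,\rho'),\qquad \tau'=(\lambda',\rho).$$

The equation on $x$ is immediate. With brackets denoting indicators, define

$$\alpha_o=[\lambda\in L_p(o)]-[\lambda'\in L_p(o)],\qquad \beta_o=[\rho\in R_p(o)]-[\rho'\in R_p(o)].$$

Since $\chi_o$ is the product of the indicators of $L_p(o)$ and $R_p(o)$, we have

$$\Delta_o=-\alpha_o\beta_o.$$

Here $\alpha_b=\beta_b=1$, so $\Delta_b=-1$. If $o$ does not cross $p$, then $\alpha_o=0$ or $\beta_o=0$, so $\Delta_o=0$. By Lemma 2.1(ii), this proves (i).

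Now let $o$ cross $p$. If $o$ and $b$ clash at some position at most $p$, then $\lambda\notin L_p(o)$, and $\alpha_o\le0$. If they do not, then $L_p(o)$ and $L_p(b)$ intersect, and are nested by Lemma 2.1(ii). The inclusion $L_p(b)\subseteq L_p(o)$ gives $\lambda\in L_p(o)$, and the opposite inclusion gives $\lambda'\notin L_p(o)$. In both cases $\alpha_o\ge0$.

Likewise, $\beta_o\le0$ if there is a clash after $p$, and $\beta_o\ge0$ otherwise. With no clash, both factors are nonnegative. With exactly one clash, one factor is nonpositive and the other is nonnegative. This proves (ii) and (iii). □

At a given point of $P^*$, call $a\in\mathcal D$ *active* if $y_a>0$. Call $b\in\mathcal U$ *active* if its inequality (3) is tight.

**Theorem 4.4.** *At every fractional vertex of $P^*$, two active placements form a critical pair of type UU or DU.*

**Proof.** Let $(x^*,y^*)$ be a vertex with no such pair. We prove that it is integral. Let $T$ be the set of active undesired placements, so that

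$$\delta_b(x^*)=1-y_b^*\le1\qquad b\in T. \tag{6}$$

Choose an inclusionwise maximal set $T_0\subseteq T$ in which no two members clash more than once.

Consider the probability distributions on encodings that satisfy

$$\mathbb E\,x(\sigma)=x^*,\qquad \mathbb E\,\chi_a\ge y_a^*\quad\text{for all active }a\in\mathcal D. \tag{7}$$

One exists by Theorem 4.2, applied to $x^*$ and the desired coordinates of $y^*$. These distributions form a compact set. Choose one that minimizes $\sum_{b\in T_0}\mathbb E\,\chi_b$. We claim that

$$\mathbb E\,\chi_b\le y_b^*\qquad\text{for all }b\in T. \tag{8}$$

*Members of $T_0$.* Suppose that (8) fails for $b\in T_0$. Then $\mathbb E\,\chi_b>0$, so some encoding $\sigma$ of positive probability has $\delta_b(\sigma)=0$. By (6), we also have $\mathbb E(\chi_b+\delta_b)>1$. As $\chi_b+\delta_b=1$ whenever $\delta_b\le1$, some encoding $\sigma'$ of positive probability has $\delta_b(\sigma')\ge2$.

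Take $\tau,\tau'$ from Lemma 4.3. Subtract a small $\varepsilon>0$ from the probabilities of $\sigma$ and $\sigma'$, and add it to those of $\tau$ and $\tau'$. The mean of $x$ is unchanged. Every active desired $a$ has $s(a,b)\le1$ or $h(a,b)=1$, since the pair is not critical. Hence $\Delta_a\ge0$, and (7) is preserved.

Every $b'\in T_0\setminus\{b\}$ has $h(b',b)\le1$ and does not form a critical pair with $b$. Thus $s(b',b)\le1$ or $h(b',b)=0$, and $\Delta_{b'}\le0$. Since $\Delta_b=-1$, the minimized sum strictly decreases, a contradiction.

*Members of $T\setminus T_0$.* Let $b'\in T\setminus T_0$. By maximality, $h(b,b')\ge2$ for some $b\in T_0$. Every clash contributes at least one to $\delta_b(\sigma)+\delta_{b'}(\sigma)$, so this sum is at least 2 for every encoding. By (6), its mean is $2-y_b^*-y_{b'}^*$. Hence $y_b^*=y_{b'}^*=0$, and the sum equals 2 with probability one.

By the previous case, $\mathbb E\,\chi_b=0$, so $\delta_b\ge1$ with probability one. Since $\mathbb E\,\delta_b=1$, we obtain $\delta_b=1$, and therefore $\delta_{b'}=1$, with probability one. Thus $\mathbb E\,\chi_{b'}=0$, which completes the proof of (8).

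*Integrality.* Draw $\sigma$ from the chosen distribution. By (7) and (8), further randomization gives a 0-1 vector $y$ with mean $y^*$ such that

$$y_a\le\chi_a(\sigma)\quad(a\in\mathcal D),\qquad y_b\ge\chi_b(\sigma)\quad(b\in T).$$

Indeed, start from the indicators, and switch desired coordinates from 1 to 0 and coordinates in $T$ from 0 to 1 with the appropriate probabilities. For $b\in\mathcal U\setminus T$, take any 0-1 variable with mean $y_b^*$.

Every outcome $(x(\sigma),y)$ satisfies (1), (2), (4) and (5), as well as (3) for $b\in T$. These include all constraints that are tight at the mean $(x^*,y^*)$. Each tight constraint is therefore tight at every outcome of positive probability. A vertex is the only solution of its tight constraints, so every such outcome equals $(x^*,y^*)$. □

### 4.3. Characterization of integrality

**Theorem 4.5.** *For every protein and all disjoint sets $\mathcal D,\mathcal U$ of compatible placements:*

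(a) *$P$ is integral if and only if there is no critical pair;*

(b) *$P^*$ is integral if and only if there is no critical pair of type UU or DU;*

(c) *$P(\bar y)$ is integral for every 0-1 vector $\bar y$ if and only if there is no critical pair of type UU.*

**Proof.** *Sufficiency.* For (b), apply Theorem 4.4.

For (a), it remains to show that (5) holds on $P$ when there is no critical pair of type DD. This is clear for cliques with one node. In a larger clique $Q$, any two nodes clash, so their supports intersect. By Lemma 2.1(i), the supports are pairwise intersecting intervals and therefore have a common position $k$.

Any two nodes of $Q$ clash at this position. If $s=1$, it is the only position at which they can clash. If $s\ge2$, both nodes are desired placements, and $h\ge1$ forces $h=s$ because the pair is not critical. The sets $C_k^v$, $v\in Q$, are thus pairwise disjoint, and

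$$\sum_{v\in Q}z_v\le\sum_{v\in Q}x_k(C_k^v)\le1.$$

For (c), delete all desired placements. The resulting polytope is integral by (a). Now fix $y_b=\bar y_b$ for $b\in\mathcal U$. Also fix $x_k^c=0$ whenever $c\notin C_k^a$ for some $a\in\mathcal D$ with $\bar y_a=1$. This defines a face, whose $x$-coordinates form $P(\bar y)$.

*Necessity.* Given a critical pair $o,o'$, we construct a point $(\bar x,\bar y)\in P\setminus\operatorname{conv}X$. For all other placements, set $\bar y=0$ if they are desired and $\bar y=1$ if they are undesired. Their constraints then hold automatically.

Choose encodings $\sigma$ containing $o$ and $\sigma'$ containing $o'$ that differ only at the clashes. For each $q\in S(o)\cap S(o')$ that is not a clash, Lemma 2.1(iii) gives a codon $e_q\in C_q\setminus(C_q^o\cup C_q^{o'})$.

In each case below, suppose that the point is a convex combination of points of $X$ with positive weights. These points can use only codons with $\bar x_k^c>0$, and they have $y=0$ wherever $\bar y=0$.

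1. *Type UU.* Choose a common support position $q$ that is not the clash, and let $\sigma''$ be $\sigma'$ with $e_q$ at position $q$. Put $\bar x=\frac12(x(\sigma)+x(\sigma''))$ and $\bar y_o=\bar y_{o'}=0$. Then $\delta_o(\bar x)=\delta_{o'}(\bar x)=1$, so the point is in $P$. Some encoding in the combination uses $\sigma_q$ at $q$. Since there is only one clash, this encoding is $\sigma$ or $\sigma'$. It contains $o$ or $o'$, a contradiction.

2. *Type DU with $h\ge2$.* Let $o$ be the desired placement. Put $\bar x=\frac12(x(\sigma)+x(\sigma'))$, $\bar y_o=\frac12$ and $\bar y_{o'}=0$. The implications hold and $\delta_{o'}(\bar x)=h/2\ge1$, so the point is in $P$. The points of the combination with $y_o=1$ have total weight $\frac12$ and must have encoding $\sigma$. The others then have encoding $\sigma'$, which contains $o'$, a contradiction.

3. *Type DU with $h=0$.* Again let $o$ be desired. Here $\sigma=\sigma'$. Choose two common support positions $p,q$, and let $\sigma''$ be $\sigma$ with $e_p,e_q$ at those positions. Put $\bar x=\frac12(x(\sigma)+x(\sigma''))$, $\bar y_o=\frac12$ and $\bar y_{o'}=0$. The implications hold and $\delta_{o'}(\bar x)=1$, so the point is in $P$. A point of the combination with $y_o=1$ must have encoding $\sigma$, which contains $o'$, a contradiction.

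4. *Type DD.* Since $h<s$, we can define $q$ and $\bar x$ as in case 1. Put $\bar y_o=\bar y_{o'}=\frac12$. Both $\bar x_k(C_k^o)$ and $\bar x_k(C_k^{o'})$ are at least $\frac12$ for every $k$, so the point is in $P$. Since $h>0$, we have $y_o+y_{o'}\le1$ on $X$. Equality must hold throughout the combination, so each of its encodings contains $o$ or $o'$. Those that use $e_q$ contain neither, a contradiction.

This proves necessity in (a). In cases 1–3, the codon and desired coordinates form the midpoint of two stable set vectors of $G$. The point therefore lies in $P^*$, which proves necessity in (b). In case 1, the vector $\bar y$ is 0-1, which proves necessity in (c). □

## 5. Consequences and examples

Critical pairs can be listed in polynomial time by comparing overlapping placements. Theorem 4.5 also shows that $P$ is integral if and only if it is integral for every subinstance with two placements. Part (c) settles integrality in the setting of Theorems 4.1, 4.2 and 4.7 of Arbib et al. (2020), with all the constraints taken together.

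The experiments in that paper optimize three objectives hierarchically. For this version of the problem, bounds on the numbers of motifs cause no loss of integrality.

**Corollary 5.1.** *Suppose that there is no critical pair of type UU or DU. Over $P^*$, first minimize $\sum_{b\in\mathcal U}y_b$, then maximize $\sum_{a\in\mathcal D}y_a$, and then maximize a linear function of $x$, such as the logarithm of the Codon Adaptation Index. Every vertex of the final optimal face is an optimal solution of the same hierarchical problem over $X$.*

**Proof.** By Theorem 4.5(b), $P^*=\operatorname{conv}X$. Each stage restricts this polytope to a face. □

**Example 5.2.** Example 4.6 of Arbib et al. (2020) exhibits a failure of total unimodularity. It uses the protein (*Leucine*, *Glutamic acid*, *Aspartic acid*), with TAGA, TTAGAGG and AGAT undesired at bases 2, 1 and 6. The supports are $\{1\}$, $\{1,2\}$ and $\{2,3\}$. No two of them share two positions, so the lifted formulation $P$ is integral. □

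**Example 5.3.** Let the only motif be the undesired EcoRI site GAATTC. If two distinct placements have $s\ge2$, their overlap crosses a codon boundary and compares one of the pairs

$$\mathrm{TC/GA},\quad \mathrm{TTC/GAA},\quad \mathrm{ATTC/GAAT},\quad \mathrm{AATTC/GAATT}.$$

In each pair, both the first letters and the last letters differ. These lie in different triplets, so $h\ge2$. Hence $P$ is integral for every protein. □

**Example 5.4.** Take $n\ge5$ copies of *Lysine*, and write 0 for AAA and 1 for AAG. Let AAAGAAGAAA be undesired at every position. Since G can only be the third base of a codon, each compatible placement prescribes 0110 on four consecutive codons. Placements shifted by one or two codons clash twice, and all other pairs have $s\le1$. Hence $P$ is integral.

Nevertheless, its matrix is not totally unimodular. Write the first two cover inequalities in their original form,

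$$x_1^0+x_2^1+x_3^1+x_4^0-y_b\le3,\qquad x_2^0+x_3^1+x_4^1+x_5^0-y_{b'}\le3.$$

Together with $x_2^0+x_2^1=1$, they give determinant $\pm2$ on the columns of $x_2^0,x_2^1,x_3^1$. □

## 6. Conclusion

Integrality of the constraints that link codons to motifs is decided by pairs of placements, according to the three conditions of Table 1. Clique inequalities remove all obstructions between desired placements. At any remaining fractional vertex, an active critical pair contains an undesired placement.

The results do not assert integrality after arbitrary bounds on the numbers of motifs are added, and we have not measured the computational effect of the clique inequalities. Nor do we describe the convex hull when critical pairs of type UU or DU are present. The Appendix shows that such a description must in general use very large coefficients.

## 7. Appendix: A lower bound on coefficients

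**Theorem 7.1.** *Let $r\ge2$, and let the protein consist of $n=3r+5$ copies of Lysine. Let $\mathcal D=\emptyset$, and let $\mathcal U$ consist of all compatible placements of the 13-base motif $\mathrm{A}^3\mathrm{G}\mathrm{A}^9$. Every finite system of linear inequalities with integer coefficients that describes $\operatorname{conv}X$ in the variables $x,y$ has a coefficient of absolute value at least $2^{r-3}=2^{(n-14)/3}$.*

**Proof.** In the notation of Example 5.4, an encoding avoids the motif exactly when its binary word avoids 01000. Let $F$ be the face of $\operatorname{conv}X$ on which $y=0$ and the word has the form

$$01\,(0u_1v_1)(0u_2v_2)\cdots(0u_rv_r)\,000.$$

Its vertices are the words of this form that avoid 01000. All of them satisfy $u_r=v_r$, since otherwise the last block and the final zeros contain 01000.

We first show that

$$\sum_{i=1}^r2^{r-i}(u_i+v_i)\ge2^r \tag{9}$$

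is valid on $F$. At a vertex, let $i$ be the first index with $u_i=v_i$. Block $i$ is immediately preceded by 01 or by 010, so it cannot be 000. Hence $u_i=v_i=1$, and the left-hand side of (9) is at least

$$\sum_{j<i}2^{r-j}+2^{r-i+1}=2^r.$$

For $1\le i\le r$ and $0\le t<i$, consider the word

$$w(i,t)=01\,(001)^t\,(010)^{i-1-t}\,011\,(000)^{r-i}\,000.$$

Successive ones are separated by at most two zeros, and the last one is preceded by a one. The word therefore avoids 01000. It satisfies (9) with equality. The word $01\,011\,011\,0\cdots0$ is also a vertex of $F$, and satisfies (9) strictly. Thus (9) defines a nonempty face $F'$ properly contained in $F$.

A nonempty face is determined by the inequalities of a description that are tight on it. Hence any description of $\operatorname{conv}X$ contains an inequality that is tight on $F'$ but not on all of $F$. On $F$, its left-hand side is a constant plus

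$$\sum_{i=1}^r(\alpha_iu_i+\beta_iv_i),$$

where each $\alpha_i$ and $\beta_i$ is the difference of two of its coefficients.

Comparing $w(r,i-1)$ with $w(r,i)$, and $w(i,0)$ with $w(i+1,0)$, gives

$$\alpha_i=\beta_i,\qquad \beta_i=\alpha_{i+1}+\beta_{i+1}\qquad(1\le i<r).$$

Put $\gamma=\alpha_r+\beta_r$. Then $\alpha_i=\beta_i=2^{r-1-i}\gamma$ for $i<r$. If $\gamma=0$, the equation $u_r=v_r$ makes the left-hand side constant on $F$, contrary to the choice of the inequality. So $\gamma$ is a nonzero integer, and $|\beta_1|\ge2^{r-2}$. One of the two coefficients whose difference is $\beta_1$ has absolute value at least $2^{r-3}$. □
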